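# Polynomial-Time Quantitative Parity Analysis of Rectangular Robust MDPs with Polytopic and Ellipsoidal Uncertainty

Claude

*Autonomous unpublished manuscript*

## Abstract

In a robust Markov decision process (RMDP), an adversary selects the transition probabilities from given uncertainty sets. For $(s,a)$-rectangular RMDPs with linearly defined sets, Asadi et al. compute parity values by policy iteration, with an exponential bound on the number of iterations, and ask whether polynomial time is possible. We make two contributions. First, for the same model, we compute the exact values and optimal positional policies of both players in deterministic polynomial time. Second, we allow $s$-rectangular uncertainty, and we allow one ellipsoidal constraint in each set in addition to the linear ones. Values can then be irrational, and we approximate them within $\varepsilon$ in time polynomial in the input size and $\log(1/\varepsilon)$. Neither result bounds the number of colors or restricts the supports of the distributions. The algorithms use a recent search procedure of OpenAI and its sparse version by Asadi, Chatterjee, Ibsen-Jensen and Totzke.

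## 1 Introduction

**Robust MDPs.** An RMDP replaces the transition function of an MDP by sets of possible transition probabilities, and the agent optimizes against the worst choice [1, 2, 3]. Under *$(s,a)$-rectangular* uncertainty, each state-action pair has its own set. Under *$s$-rectangular* uncertainty, the actions of a state share one set, such as a ball with a common error budget. A set is *linearly defined* if it is a projection of an explicitly given polyhedron. Such a set can have exponentially many vertices and facets.

**Parity and $\omega$-Regular Objectives.** A parity objective colors the states and requires that the largest color seen infinitely often is even. An $\omega$-regular specification given by a deterministic parity automaton becomes a parity objective on the product of the automaton with the model.

**Quantitative Analysis.** The value of a state is the best satisfaction probability that the agent can guarantee. Asadi, Chatterjee, Goharshady, Karrabi, Montaseri and Shafiee [4] study it for linearly defined $(s,a)$-rectangular RMDPs. They place the threshold problem in $\mathit{NP}\cap\mathit{coNP}$, and their main algorithm uses polynomial space and at most $|\mathcal A|^{|\mathcal S|}$ iterations. Their open directions include polynomial time, nonlinear sets, and weaker forms of rectangularity.

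**Contributions.** We address these three directions.

1. For linearly defined $(s,a)$-rectangular RMDPs, we compute the exact parity values and optimal positional policies of both players in polynomial time (Theorem 8). The threshold problem is $\mathit P$-complete.

2. For $s$-rectangular and $(s,a)$-rectangular RMDPs in which each set is given by linear constraints and at most one ellipsoidal constraint, we approximate the parity values within $2^{-k}$ in time polynomial in $k$ and the input size (Theorem 13). This covers $L_1$, $L_\infty$, $L_2$ and $\chi^2$ balls, including balls that cross or touch the boundary of the simplex. In the $(s,a)$-rectangular case we also compute a $2^{-k}$-optimal positional agent policy.

**Related Work.** OpenAI [5] recently gave a polynomial-time algorithm for approximate fixed points of maximum-norm contractions, and thereby for explicitly given turn-based stochastic games; see also Fearnley [6]. Since then, *discounted* $(s,a)$-rectangular polytopic RMDPs have been solved exactly in polynomial time [7]. Asadi, Chatterjee, Ibsen-Jensen and Totzke [8] approximate the values of concurrent parity games in polynomial time when the actions of both players are *listed explicitly*.

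The usual translation of an RMDP into a game lists the extreme points of its uncertainty sets [4, 9]. This list can be exponentially long for linearly defined sets and is infinite for ellipsoids. Our first result avoids the list by combining the contraction algorithm with the known idea of color-dependent stopping. Our second result follows the plan of [8]. Its main new ingredient is a sign test for one-step games that works directly on the description of the uncertainty set. Appendix A gives the origins of the other techniques.

## 2 Preliminaries and Model Description

**Notation.** We write $\Delta(X)$ for the distributions over $X$, and $\|\cdot\|$ for the maximum norm. Inequalities and absolute values of vectors are componentwise, and a scalar added to a vector is added to each entry. For matrices, $c\cdot P=\sum_{a,t}c_{a,t}P_{a,t}$. Logarithms are binary. All algorithms are deterministic, and time means bit complexity.

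**RMDPs.** An $s$-rectangular RMDP is a tuple $\mathcal M=(\mathcal S,\mathcal A,\mathcal P)$ with $n$ states, $m$ actions, and a nonempty compact convex set $\mathcal P(s)\subseteq\Delta(\mathcal S)^{\mathcal A}$ for each state. An element of $\mathcal P(s)$ is a matrix $P$ with one row $P_a$ per action. The RMDP is $(s,a)$-rectangular if $\mathcal P(s)=\prod_a\mathcal P(s,a)$ for all $s$.

**Policies.** Let $h$ be a history of states and actions that ends in $s$. An agent policy selects $\sigma(h)\in\Delta(\mathcal A)$, and an environment policy selects $\tau(h)\in\mathcal P(s)$. An action $a$ is drawn from $\sigma(h)$, and the next state is drawn from $\tau(h)_a$. For $(s,a)$-rectangular RMDPs this is the semantics of [4]. A policy is *positional* if it is deterministic and depends only on the current state. When the sets $\mathcal P(s,a)$ are polytopes, a *vertex policy* is a positional environment policy that selects a vertex of each of them.

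**Objectives and Values.** For a coloring $C:\mathcal S\to\{0,\dots,d\}$, the set $\mathsf{Parity}(C)$ consists of the paths whose largest infinitely recurring color is even. The value at $s$ is
$$v_s=\sup_\sigma\inf_\tau\Pr\nolimits_s^{\sigma,\tau}[\mathsf{Parity}(C)].$$
After merging and renumbering colors, we may assume $d\le n$.

The *one-step value* of a vector $z\in\mathbb R^{\mathcal S}$ is
$$H_s(z)=\max_{x\in\Delta(\mathcal A)}\ \min_{P\in\mathcal P(s)}x^\top Pz=\min_{P\in\mathcal P(s)}\ \max_aP_a\cdot z .$$
The two expressions agree by the minimax theorem. The map $H_s$ is monotone, and $H_s(\alpha z+\beta)=\alpha H_s(z)+\beta$ for $\alpha\ge0$ and $\beta\in\mathbb R$.

**Model Assumption.** An uncertainty set is *ellipsoidally defined* if it is given as the projection onto $P$ of
$$\{\,y=(P,y')\ :\ Fy\le f,\ \ q(y)\le0\,\},\qquad q(y)=(y-\hat y)^\top Q\,(y-\hat y)-\rho .$$
Here $y'$ is a vector of auxiliary variables, all data are rational, and $Q$ is symmetric positive semidefinite. The system $Fy\le f$ includes the simplex constraints. Linearly defined sets are the case $Q=0$, $\rho=1$.

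Such a set is convex. It is also compact, because the image of $\{Fy\le f\}$ under $y\mapsto(P,Q^{1/2}(y-\hat y))$ is a polyhedron, and the set is a projection of a compact part of that polyhedron.

An RMDP is ellipsoidally defined if every $\mathcal P(s)$ is given in this form, or if it is $(s,a)$-rectangular and every $\mathcal P(s,a)$ is given in this form. Linearly defined RMDPs are defined in the same way. We write $|\mathcal M|$ for the input length, including the coloring.

**Problem Statement.**

> Given $\mathcal M$ and $C$, the *exact problem* is to compute $v$. Given also $k$ in unary, the *approximate problem* is to compute a rational vector within $2^{-k}$ of $v$.

**Sparse Numbers.** A *sparse number* is a sum $\sum_i c_i2^{e_i}$, given by a list of rationals $c_i$ and integers $e_i$ in binary. Its binary expansion may be exponentially long. Two sparse numbers can be added and multiplied in polynomial time.

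They can also be compared in polynomial time. To find a sign, clear denominators, expand into signed powers of two, and cancel or merge terms with equal exponents. Once the exponents are distinct, the largest term gives the sign. An integer is *$(J,K)$-sparse* if it is a sum of at most $K$ terms $\pm2^e$ with $0\le e\le J$.

**Known Results.** Besides classical results, we use three facts from recent preprints.

**Fact 1** ([4]). *In a linearly defined $(s,a)$-rectangular RMDP with a parity objective, there are a positional agent policy and a vertex policy that each guarantee $v$, from every state and against all opposing policies. Every vertex of every $\mathcal P(s,a)$ has a common denominator at most $2^\beta$, where $\beta$ is a fixed polynomial in $|\mathcal M|$.*

**Fact 2** ([5, Theorem 8]; [6, Theorem 4.1]). *Let $T:[0,1]^n\to[0,1]^n$ contract the maximum norm by a factor $1-\gamma$, and let $T$ be computable in polynomial time on rational points. A rational $z$ with $\|T(z)-z\|\le\varepsilon$ can be found in time polynomial in $n$, $\log(1/\gamma)$, $\log(1/\varepsilon)$ and the length of the description of $T$.*

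Let $L:\mathbb Z^N\to\{-1,1\}^N$. Call $b\in\mathbb Z^N$ a *lower target* of $L$ if, for all $p$ and $i$,
$$b_i-p_i=\max_j(b_j-p_j)\ge0\quad\Longrightarrow\quad L_i(p)=1 .$$
Call $b$ an *upper target* if $p_i-b_i=\max_j(p_j-b_j)\ge0$ always implies $L_i(p)=-1$.

**Fact 3** (Sparse search, [8, Theorem 2.5]). *Given $N,J,K$ and query access to $L$, one can compute $p\in\mathbb Z^N$ such that $p\ge b$ for every lower target $b$ with $(J,K)$-sparse entries, and $p\le b$ for every upper target $b$ with $(J,K)$-sparse entries. The time and the number of queries are polynomial in $N$, $K$ and $\log(J+2)$. The queries and the output are written as sums of signed powers of two with exponents between $0$ and $J+K+O(\log(NK+2))$.*

## 3 One-Step Analysis Sub-Procedure

Fix an ellipsoidally defined set $\mathcal P\subseteq\Delta(\mathcal S)^{\mathcal A}$ with one-step value $H$. The approximation algorithm of Section 4.2 needs the sign of $H(w)$ for sparse vectors $w$. We cannot round $w$ to polynomially many digits, because the environment may be able to avoid all its large entries. We also cannot enlarge $\mathcal P$, because an arbitrarily small enlargement may let the environment remove a transition. We therefore keep $\mathcal P$ exact and allow only a small relative error in each entry of $w$. Proofs are in Appendix B.

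### 3.1 Linear Objectives

The first step finds a good response of the environment. We move the ellipsoidal constraint into the objective with a multiplier, solve the resulting quadratic program exactly in sparse arithmetic, and bisect over floating-point multipliers.

**Lemma 4.** *Given a sparse matrix $c\in\mathbb R^{\mathcal A\times\mathcal S}$ and $\theta=2^{-k}$ with $k$ in unary, one can compute in polynomial time a sparse matrix that is a positive multiple of some $\tilde P\in\mathcal P$, such that*
$$\min_{P\in\mathcal P}c\cdot P\le-1\quad\Longrightarrow\quad c\cdot\tilde P\le\theta\,|c|\cdot\tilde P .$$

### 3.2 Signs of One-Step Games

A good mixed action of the agent may contain doubly exponentially small probabilities. We search for their orders of magnitude, as [5, 8] do for explicit matrices.

Fix a sparse vector $w$ and $\theta=2^{-k}$, with $k$ in unary. Put $G=|w|+1$, and write $2^p=(2^{p_a})_a$ for $p\in\mathbb Z^{\mathcal A}$. For $j\in\mathcal A$, call $(p,j)$ *supported* if there is a *witness* $x\ge0$ with
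$$x_j\ge2^{p_j-1}\qquad\text{and}\qquad x^\top Pw\ge-\theta\,(2^p)^\top PG\quad\text{for all }P\in\mathcal P. \tag{1}$$

**Lemma 5.** *There is a polynomial-time procedure $\mathsf{Test}(p,j)$, for $p$ in binary, with the following properties.*

1. *If it accepts, then $(p,j)$ is supported.*
2. *It accepts if there is $x^*$ with $0\le x^*\le2^p$, $x^*_j\ge2^{p_j-1}$, and $x^{*\top}Pw\ge0$ for all $P\in\mathcal P$.*

Applying Fact 3 to the answers of $\mathsf{Test}$ gives the sub-procedure.

**Theorem 6.** *There is a polynomial-time procedure $\mathsf{Sign}$ that takes an ellipsoidally defined set $\mathcal P$, a sparse vector $w$, and $\eta=2^{-k}$ with $k\ge1$ in unary, and returns a sign. The sign is $1$ if $H(w)\ge1$, and it is $-1$ if $H(w+\eta|w|)\le-1$.*

The same holds for a product $\prod_a\mathcal P(s,a)$ of ellipsoidally defined sets. Its one-step value is the maximum of the one-step values of the factors, so we return the maximum of their signs.

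## 4 Quantitative Analysis of Parity RMDPs

Both algorithms replace parity by stopping. Let $\lambda=(\lambda_0,\dots,\lambda_d)\in(0,1)^{d+1}$, and write $\lambda_s$ for $\lambda_{C(s)}$. Let $r_s=1$ if $C(s)$ is even, and $r_s=0$ otherwise. In the *stopped RMDP*, each visit to $s$ ends the play with probability $\lambda_s$, and the payoff is then $r_s$. Its Bellman operator is
$$T^\lambda(z)_s=\lambda_sr_s+(1-\lambda_s)H_s(z).$$
This operator is monotone, maps $[0,1]^{\mathcal S}$ to itself, and contracts by the factor $1-\min_j\lambda_j$. We denote its fixed point by $u^\lambda$.

### 4.1 Exact Values for Linearly Defined $(s,a)$-Rectangular RMDPs

In this subsection $\mathcal M$ is linearly defined and $(s,a)$-rectangular. Proofs are in Appendix C.

**Positional Pairs.** A positional policy $\sigma$ and a vertex policy $\tau$ induce a Markov chain. Let $v^{\sigma,\tau}$ be its vector of parity probabilities, and let $u^{\sigma,\tau}$ be its vector of expected stopped payoffs. With $\beta$ from Fact 1, put
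$$D=2^{(\beta+1)n},\qquad\kappa=n2^{\beta n}.$$
The following bounds depend on the size of the vertices and not on their number.

**Lemma 7.** *Every entry of $v^{\sigma,\tau}$ is a rational with denominator at most $D$. If $\lambda_j=\theta^{d+1-j}$ for some $\theta\in(0,1)$, then $\|u^{\sigma,\tau}-v^{\sigma,\tau}\|\le3\kappa\theta$.*

**Algorithm 1.**

1. Set $\varepsilon=1/(8D^2)$, $\theta=\varepsilon/(3\kappa)$ and $\lambda_j=\theta^{d+1-j}$.
2. Using Fact 2, find $z$ with $\|T^\lambda(z)-z\|\le\lambda_0\varepsilon$.
3. For each $(s,a)$, let $\hat\tau(s,a)$ be a vertex $p$ of $\mathcal P(s,a)$ that minimizes $p\cdot z$.
4. For each $s$, let $\hat\sigma(s)$ be an action $a$ that maximizes $\hat\tau(s,a)\cdot z$.
5. Return $\hat\sigma$, $\hat\tau$ and $v^{\hat\sigma,\hat\tau}$.

**Correctness and Complexity.** The two greedy policies are nearly optimal in the stopped RMDP. By Lemma 7, their error for parity is smaller than the gap between any two possible parity probabilities, so it is zero.

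**Theorem 8.** *Given a linearly defined $(s,a)$-rectangular RMDP with a parity objective, Algorithm 1*

- *runs in time polynomial in $|\mathcal M|$;*
- *returns the exact value vector $v$;*
- *returns positional agent and environment policies that are optimal from every state.*

**Corollary 9.** *For these RMDPs, deciding whether $v_s$ is at least a given rational is $\mathit P$-complete. The almost-sure and positive parity problems are in $\mathit P$.*

### 4.2 Approximate Values for $s$-Rectangular and Ellipsoidal Uncertainty

Positional determinacy and the bound on vertices are no longer available. Moreover, $s$-rectangular sets can encode the matrix games of a concurrent game, where doubly exponentially small stopping probabilities are necessary [8]. Fact 2 would then give only an exponential time bound. Proofs for this subsection are in Appendix D.

**Stopping Probabilities.** We first show that stopping recovers the parity value for all compact convex sets.

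**Lemma 10.** *In every $s$-rectangular RMDP,*
$$v=\lim_{\lambda_d\to0}\cdots\lim_{\lambda_1\to0}\ \lim_{\lambda_0\to0}u^\lambda .$$

For ellipsoidally defined sets, one sparse choice of $\lambda$ can replace the limit.

**Lemma 11.** *Given an ellipsoidally defined RMDP and $k$ in unary, one can compute in polynomial time integers $M_0>\dots>M_d>0$, in binary, such that $\lambda_j=2^{-M_j}$ gives $\|u^\lambda-v\|\le2^{-k}$.*

**Sparse Bounds.** Fix such a $\lambda$ and a power of two $\delta\le1/2$. Let $\eta$ be the largest power of two with $8(n+1)\eta\le\delta$, and put
$$g=\eta\lambda_0,\qquad J=\log(2/g),\qquad K=(n+1)(\log(1/\eta)+1)+2. \tag{2}$$
The *residual vector* $w^s(z)\in\mathbb R^{\mathcal S}$ has entries
$$w^s(z)_t=\lambda_s(r_s-z_s)+(1-\lambda_s)(z_t-z_s).$$
Thus $H_s(w^s(z))=T^\lambda(z)_s-z_s$. The next lemma adapts [8, Lemma 4.1] to our setting.

**Lemma 12.** *There are vectors $z^-$ and $z^+$ within $3\delta$ of $u^\lambda$ such that all entries of $z^-/g$ and $z^+/g$ are $(J,K)$-sparse and, for every $s$,*
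$$H_s\big(w^s(z^-)\big)\ge g,\qquad H_s\big(w^s(z^+)+\eta|w^s(z^+)|\big)\le-g .$$

**Algorithm 2.**

1. Set $\delta=2^{-k-3}$. Compute $\lambda$ by Lemma 11 with accuracy $\delta$, and compute the parameters (2).
2. Run the search of Fact 3 with $N=n$. Answer a query $p$ by $L_s(p)=\mathsf{Sign}\big(\mathcal P(s),\,w^s(gp)/g,\,\eta\big)$.
3. For the output $p$, return $gp$ rounded down to multiples of $\delta$.

**Correctness and Complexity.** The vectors $z^-/g$ and $z^+/g$ are a lower and an upper target of $L$, so the output of the search lies between them.

**Theorem 13.** *Let $\mathcal M$ be an ellipsoidally defined RMDP, either $s$-rectangular or $(s,a)$-rectangular, with a parity objective.*

- *Algorithm 2 returns a vector within $2^{-k}$ of $v$, in time polynomial in $|\mathcal M|$ and $k$.*
- *If $\mathcal M$ is $(s,a)$-rectangular, the agent has a positional policy that is optimal from every state. A positional policy that guarantees $v-2^{-k}$ can be computed in time polynomial in $|\mathcal M|$ and $k$.*

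**Remark 14.** Two examples with a single action explain the form of Theorem 13.

First, values can be irrational. Let a state move to a winning sink with probability $p$ and to a losing sink otherwise, subject to $2p\ge2-y$ and $y^2\le2$. Its value is $1-1/\sqrt2$.

Second, with arbitrarily many ellipsoidal constraints per set, approximation within $1/3$ is at least as hard as the square-root sum problem. Given positive integers $a_1,\dots,a_\ell,B$, let a state of odd color move to a winning sink with probability $p$ and stay otherwise. Impose $Bp\ge B-\sum_iy_i$ and $y_i^2\le a_i$ for all $i$. If $\sum_i\sqrt{a_i}\ge B$, then $p=0$ is allowed and the value is $0$. Otherwise $p$ is bounded away from zero and the value is $1$.

## 5 Conclusion and Future Works

The exact quantitative parity problem for linearly defined $(s,a)$-rectangular RMDPs is solvable in polynomial time. With $s$-rectangular uncertainty, one ellipsoidal constraint per set, or both, the values can be approximated to any number of bits in polynomial time. The polynomials inherited from the search procedures have large degree, and we make no claim of practical speed over policy iteration. Questions not settled here include a strongly polynomial exact algorithm, parity objectives with Kullback–Leibler balls, and the construction of near-optimal policies in the $s$-rectangular case.

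## Appendix A: Related Work

**Robust MDPs.** For discounted objectives, [10] gives complexity bounds for polytopic sets, and [11] gives strongly polynomial algorithms at a fixed discount. Algorithms for discounted $s$-rectangular models appear in [3, 12]. Undiscounted RMDPs with nonpolytopic sets and varying supports are treated in [13]. The almost-sure and positive parity problems are solved in quasi-polynomial time in [14].

**Parity and Discounting.** The view of parity as an iterated limit of discounted objectives comes from [15, 16]. Explicit stopping probabilities are given in [17] for finite turn-based games and in [18] for finite concurrent games. Lemma 7 is an estimate of the first kind. The proof of Lemma 10 follows the nested fixed-point reasoning of [15, 19]. Real algebraic geometry is used to bound discount factors in [20].

**Sparse Computation.** The use of two nested searches and the gap-rounding construction in Lemma 12 are due to [8], building on [5]. Replacing a long vector by a short one with the same signs on short linear forms, as in Lemma 15, is an idea of Frank and Tardos [21].

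## Appendix B: Proofs of Section 3

### B.1 Quadratic Programs with Sparse Linear Terms

**Lemma 15.** *Given a sparse vector $h$ and $B$ in unary, one can compute in polynomial time an integer vector $h'$, in binary, such that $a\cdot h$ and $a\cdot h'$ have the same sign (negative, zero or positive) for every integer vector $a$ with $\|a\|\le2^B$.*

*Proof.* Scale $h$ by a positive integer and write its entries as sums of signed powers of two, with $E$ terms in total. Put $\Gamma=B+E+1$. Sort the exponents that occur, and split them into clusters at every gap of at least $\Gamma$. Obtain $h'$ by shortening each such gap to $\Gamma$ and shifting the least exponent to $0$. All new exponents are at most $E\Gamma$.

The contribution of a cluster to $a\cdot h'$ is a positive multiple of its contribution to $a\cdot h$. If all contributions vanish, both products are zero. Otherwise consider the highest cluster with a nonzero contribution, and let $e$ be its least exponent. This contribution has absolute value at least $2^e$. The lower clusters together contribute at most $E2^{B+e-\Gamma}<2^e$ in absolute value. So this cluster determines the sign, both for $h$ and for $h'$. ∎

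Let $\Pi=\{y:Fy\le f\}$. We regard a matrix $c\in\mathbb R^{\mathcal A\times\mathcal S}$ as a linear form in $y=(P,y')$ that ignores $y'$. Then $q(y)+c\cdot y$ is bounded below on $\Pi$. A convex quadratic function that is bounded below on a nonempty polyhedron attains its minimum. For data in binary, an exact minimizer is computable in polynomial time [22].

**Lemma 16.** *Given a sparse $c$, a sparse exact minimizer of $q(y)+c\cdot y$ over $\Pi$ is computable in polynomial time.*

*Proof.* A point $y$ is a minimizer if and only if there are $\nu,\pi\ge0$ with
$$2Q(y-\hat y)+c+F^\top\nu=0,\qquad Fy+\pi=f,\qquad\nu_i\pi_i=0\ \text{ for all }i.$$
Write $y=y^+-y^-$, $\zeta=(y^+,y^-,\nu,\pi)\ge0$ and $h=(c,1)$. The linear equations take the form $U\zeta=Wh$, where $U$ and $W$ depend only on the description of $\mathcal P$.

For a set $I$ of linearly independent columns of $U$, put $X_I=(U_I^\top U_I)^{-1}U_I^\top W$. By Cramer's rule there is a polynomial bound $B$, independent of $I$, such that each row of $X_I$ and of $U_IX_I-W$ is a positive multiple of an integer vector of norm at most $2^B$.

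Apply Lemma 15 to $h$ and $B$. The last entry of the result is positive, so we can rescale the result to $h'=(c',1)$. Solve the quadratic program for $c'$. Discard the variables $\pi_i$ of the constraints that are tight at the computed minimizer, and the variables $\nu_i$ of the other constraints. The system $U\zeta=Wh'$, $\zeta\ge0$ is feasible in the remaining variables. Compute a basic solution by linear programming, and let $I$ be its set of basic columns. Then
$$X_Ih'\ge0,\qquad(U_IX_I-W)h'=0 .$$
By Lemma 15, both relations also hold for $h$. Hence $\zeta_I=X_Ih$, extended by zeros, is a nonnegative solution of $U\zeta=Wh$. It uses no discarded variable, so it satisfies $\nu_i\pi_i=0$ for all $i$. It therefore gives a minimizer for $c$. ∎

### B.2 Proof of Lemma 4

*Normalization.* Compute a minimizer $y^\circ$ of $q$ over $\Pi$. Since $\mathcal P\ne\emptyset$, we have $q(y^\circ)\le0$.

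Suppose $q(y^\circ)=0$. For $y\in\Pi$ with $q(y)=0$, we have
$$0\le q\big((y+y^\circ)/2\big)=-\tfrac14(y-y^\circ)^\top Q(y-y^\circ),$$
so $Q(y-y^\circ)=0$. Conversely, this equation implies $q(y)=0$. We add the equation to $\Pi$ and replace $q$ by the constant $-1$, which leaves $\mathcal P$ unchanged.

If $q(y^\circ)<0$, we rescale $q$. In both cases we may now assume $\min_\Pi q=q(y^\circ)=-1$.

*Multipliers.* For a floating-point number $\mu>0$, let $y(\mu)$ be the minimizer of $c\cdot y+\mu q(y)$ over $\Pi$ obtained by applying Lemma 16 to $c/\mu$. If the premise $\min_{\mathcal P}c\cdot P\le-1$ holds, then
$$c\cdot y(\mu)+\mu\,q(y(\mu))\le-1\qquad\text{for all }\mu. \tag{3}$$
If $q(y(1))\le0$, return the $P$-part of $y(1)$. It lies in $\mathcal P$. Under the premise, (3) and $q\ge-1$ give $c\cdot y(1)\le0$, as required.

Otherwise choose an integer $E\ge1$ of polynomial length with $2^E\ge\sum_{a,t}|c_{a,t}|$. For $\mu=2^E$, comparison with $y^\circ$ gives
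$$\mu\,q(y(\mu))\le c\cdot(y^\circ-y(\mu))-\mu\le0 .$$
Consider the ordered list of the numbers $(1+i\theta)2^e$, for integers $0\le i<1/\theta$ and $0\le e<E$, followed by $2^E$. Bisect this list, keeping $q(y(\mu))>0$ at the left end and $q(y(\mu))\le0$ at the right end. After $O(\log(E/\theta)+1)$ steps we have $\mu_1<\mu_2\le(1+\theta)\mu_1$ and points $y_i=y(\mu_i)$ with
$$q_1:=q(y_1)>0,\qquad q_2:=-q(y_2)\ge0 .$$

*Output.* Return the $P$-part of $\bar y=q_2y_1+q_1y_2$. The point $\bar y/(q_1+q_2)$ lies in $\Pi$, and it satisfies $q\le0$ by convexity.

Under the premise, (3) gives $\mu_1q_1\le-c\cdot y_1$ and $c\cdot y_2\le\mu_2q_2$. Therefore
$$q_1\,c\cdot y_2\le(1+\theta)\mu_1q_1q_2\le-(1+\theta)q_2\,c\cdot y_1 .$$
Since the $P$-parts of $y_1$ and $y_2$ are nonnegative,
$$c\cdot\bar y\le-\theta q_2\,c\cdot y_1\le\theta q_2\,|c|\cdot y_1\le\theta\,|c|\cdot\bar y .$$
The output is a fixed-degree polynomial in the entries of $y_1$ and $y_2$, so its sparse representation has polynomial length. ∎

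### B.3 Proof of Lemma 5

We use the central-cut ellipsoid method [23, Theorem 3.2.1] in the following form. Let $\mathcal K\subseteq[0,2]^m$ be an unknown cube of side $\theta/8$. Suppose an oracle, at each rational $\xi$, either accepts or returns a nonzero rational $\gamma$ with $\gamma\cdot(\xi'-\xi)\ge0$ for all $\xi'\in\mathcal K$. Then the method reaches an accepted point in time polynomial in $m$, $\log(1/\theta)$ and the length of the answers. The procedure $\mathsf{Test}$ runs the method with the oracle below, and rejects if this time bound expires.

The conditions in the lemma are invariant under adding a constant to $p$ and rescaling $x$ and $x^*$. We may therefore assume $\min_ap_a=0$. Then
$$Z(P):=(2^p)^\top PG\ge1\qquad\text{for all }P\in\mathcal P .$$

*The oracle.* If $\xi$ lies outside the box $\{\xi\in[0,2]^{\mathcal A}:\xi_j\ge1/2\}$, return the cut given by a violated bound. Otherwise put
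$$x_a=\xi_a2^{p_a},\qquad c_{a,t}=2^{p_a}\big(\xi_aw_t+\tfrac\theta2G_t\big).$$
Then $c\cdot P=x^\top Pw+\frac\theta2Z(P)$ and $|c|\cdot P\le3Z(P)$. Apply Lemma 4 to $(2/\theta)c$ with tolerance $\theta/32$, and check whether its output satisfies
$$x^\top\tilde Pw\le-\tfrac{3\theta}8Z(\tilde P). \tag{4}$$
If (4) fails, accept. If it holds, consider the numbers
$$\gamma_a=2^{p_a}\,(\tilde P_a\cdot w)/Z(\tilde P)\in[-1,1].$$
Approximate each within $\theta/(16m)$ by bisection, and return the resulting vector $\tilde\gamma$. If $\tilde\gamma=0$, stop and reject.

Neither (4) nor $\gamma$ changes when $\tilde P$ is scaled by a positive factor. All steps thus use only sparse arithmetic and comparisons, and the entries of each cut have $O(\log(m/\theta)+1)$ bits. The total time is polynomial.

*Property 1.* Suppose that $x$ violates (1). Then some $P\in\mathcal P$ has $c\cdot P<-\frac\theta2Z(P)\le-\frac\theta2$. Lemma 4 gives $c\cdot\tilde P\le\frac{3\theta}{32}Z(\tilde P)$, which implies (4). So whenever the oracle accepts, $x$ is a witness.

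*Property 2.* Put $\xi^*_a=x^*_a2^{-p_a}$ and $\mathcal K=\xi^*+[0,\theta/8]^{\mathcal A}$. This cube lies in the box, so the cuts given by the box are valid.

Consider a query at which (4) holds. We have $\gamma\cdot\xi^*\ge0$ and $\sum_a|\gamma_a|\le1$, so $\gamma\cdot\xi'\ge-\theta/8$ for $\xi'\in\mathcal K$. Inequality (4) says that $\gamma\cdot\xi\le-3\theta/8$. Hence $\gamma\cdot(\xi'-\xi)\ge\theta/4$. Rounding changes this product by at most $\theta/8$. So $\tilde\gamma$ is a nonzero valid cut, and the method reaches an accepted point. ∎

### B.4 Proof of Theorem 6

Let $\theta$ be the largest power of two with $4m\theta\le\eta$. Choose an integer $E\ge0$ of polynomial length with $\|w\|\le2^E$, and put $R=E+m+3$. Define $L_j(p)=1$ if $p_j<R$ and $\mathsf{Test}(p,j)$ accepts, and $L_j(p)=-1$ otherwise.

Run the search of Fact 3 with $N=m$ and $J=K=\lceil\log R\rceil+1$. Every integer in $[0,R]$ is $(J,K)$-sparse, and all queries have polynomial binary length. Return $1$ if the output satisfies $p\ge1$, and return $-1$ otherwise. This takes polynomial time on every input.

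*Case $H(w)\ge1$.* Take $x\in\Delta(\mathcal A)$ with $x^\top Pw\ge1$ for all $P\in\mathcal P$, and put
$$x^*=2^{E+m+1}\big(x+2^{-E-m}\big).$$
Since $m2^{-m}\le1$, we have $x^{*\top}Pw\ge0$ for all $P\in\mathcal P$. The integers $b_a=\lceil\log x^*_a\rceil$ lie in $[1,R-1]$.

We claim that $b$ is a lower target. Suppose $\ell=b_j-p_j=\max_a(b_a-p_a)\ge0$. Then $p_j<R$, $2^{-\ell}x^*\le2^p$, and $2^{-\ell}x^*_j\ge2^{p_j-1}$. By Lemma 5, $L_j(p)=1$. This proves the claim, so the output satisfies $p\ge b\ge1$.

*Case $H(w+\eta|w|)\le-1$.* We construct an upper target, for the analysis only. Start from $b=0$. While there is $j$ such that $b_j<R$ and $(b,j)$ is supported, increase $b_j$ by one. The process ends with some $b\in[0,R]^{\mathcal A}$.

To see that $b$ is an upper target, suppose $\ell=p_j-b_j=\max_a(p_a-b_a)\ge0$. If $b_j=R$, then $p_j\ge R$ and $L_j(p)=-1$. Otherwise $(b,j)$ is not supported. We have $p-\ell\le b$, with equality at $j$. A witness for $(p,j)$, multiplied by $2^{-\ell}$, would thus be a witness for $(b,j)$. So $(p,j)$ is not supported, and Lemma 5 gives $L_j(p)=-1$.

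Next we show that some entry of $b$ is zero. Suppose not. For each $j$, let $x^j$ be a witness at the last increase of $b_j$. At that moment the current vector was at most $b$, and its $j$-th entry was $b_j-1$. Therefore
$$x^j_j\ge2^{b_j}/4,\qquad(x^j)^\top Pw\ge-\theta\,(2^b)^\top PG\quad\text{for all }P\in\mathcal P .$$
The sum $\bar x=\sum_jx^j$ satisfies $2^b\le4\bar x$. Hence, for all $P\in\mathcal P$,
$$\bar x^\top Pw\ge-4m\theta\,\bar x^\top PG\ge-\eta\,\bar x^\top PG .$$
Normalizing $\bar x$ gives $H(w+\eta G)\ge0$. This means $H(w+\eta|w|)\ge-\eta>-1$, a contradiction.

The output satisfies $p\le b$, so one of its entries is at most $0$, and we return $-1$. ∎

## Appendix C: Proofs of Section 4.1

### C.1 Proof of Lemma 7

On a bottom strongly connected component (BSCC) of the chain, $v^{\sigma,\tau}$ equals $0$ or $1$. On the transient states it solves a nonsingular system with matrix $I-P'$, where $P'$ is the transient part of the transition matrix. Multiply each equation by the common denominator of its distribution. The system becomes integral, and each row of its matrix has $L_1$-norm at most $2^{\beta+1}$. By Hadamard's inequality, the determinant has absolute value at most $D$. Cramer's rule gives the first claim.

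For the second claim, let the chain run forever. At each visit to a state $s$, toss an independent coin with success probability $\lambda_s$. The stopped payoff is $r_s$ at the first success. Almost surely it equals the parity indicator, unless one of two events occurs:

- (a) the first success occurs before the chain enters a BSCC;
- (b) it occurs inside a BSCC, at a color below the largest color of that BSCC.

Every positive transition probability is at least $2^{-\beta}$. Within a closed set of states, a subset that is reachable from each state is therefore hit within $n$ steps with probability at least $2^{-\beta n}$. Its expected hitting time is at most $\kappa$. Since all $\lambda_j\le\theta$, event (a) has probability at most $\kappa\theta$.

Now start in a BSCC with largest color $j$, and fix a state $t$ of that color in it. The number of visits to $t$ up to the first success at $t$ is geometric with mean $1/\lambda_j$, and it is independent of the path. The expected number of tosses up to and including the next visit to $t$ is always at most $\kappa+1$. So the expected number of tosses up to the first success is at most $(\kappa+1)/\lambda_j$.

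A toss at a lower color succeeds with probability at most $\theta\lambda_j$. Hence (b) has probability at most $(\kappa+1)\theta$. The two bounds sum to at most $3\kappa\theta$. ∎

### C.2 Proof of Theorem 8

*Complexity.* The numbers $\varepsilon$ and $\lambda_j$ have polynomial length, because $d\le n$. One evaluation of $T^\lambda$ solves $nm$ linear programs. So step 2 takes polynomial time by Fact 2.

In step 3, we minimize $p\cdot z$ and then the coordinates of $p$ one after another, each time over the previous optimal face. This produces a vertex with $n+1$ linear programs. Their optimal values are attained at vertices and so have polynomial length. Step 5 solves one linear system.

*Correctness.* For a positional pair, let $T^{\sigma,\tau}$ be the affine Bellman operator of the stopped chain. It is a monotone contraction with fixed point $u^{\sigma,\tau}$. By steps 3 and 4, every positional $\sigma$ and every vertex policy $\tau$ satisfy
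$$T^{\sigma,\hat\tau}(z)\le T^\lambda(z)\le T^{\hat\sigma,\tau}(z).$$
It follows that
$$T^{\hat\sigma,\tau}(z-\varepsilon)_s\ge z_s-\lambda_0\varepsilon-(1-\lambda_s)\varepsilon\ge z_s-\varepsilon .$$
Iterating gives $u^{\hat\sigma,\tau}\ge z-\varepsilon$. In the same way, $u^{\sigma,\hat\tau}\le z+\varepsilon$. By Lemma 7,
$$v^{\sigma,\hat\tau}\le z+2\varepsilon\le v^{\hat\sigma,\tau}+4\varepsilon .$$
Distinct rationals with denominators at most $D$ differ by at least $D^{-2}>4\varepsilon$. So $v^{\sigma,\hat\tau}\le v^{\hat\sigma,\tau}$ for all such $\sigma$ and $\tau$. In particular,
$$v^{\sigma,\hat\tau}\le v^{\hat\sigma,\hat\tau}\le v^{\hat\sigma,\tau}. \tag{5}$$

Apply Fact 1 to the RMDP obtained by fixing $\hat\sigma$. It shows that some vertex policy is a best response to $\hat\sigma$ among all environment policies. Apply it also to the MDP obtained by fixing $\hat\tau$. It shows that some positional policy is a best response to $\hat\tau$ among all agent policies. Thus (5) extends to arbitrary policies. Both $\hat\sigma$ and $\hat\tau$ are optimal, and $v=v^{\hat\sigma,\hat\tau}$. ∎

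### C.3 Proof of Corollary 9

Membership follows from Theorem 8. For hardness, we reduce from alternating graph reachability in logarithmic space, using the encoding of games in [4]. At an existential vertex, the agent selects a successor. At a universal vertex, the uncertainty set contains all distributions over the successors. Targets are absorbing with color $2$, and all other states have color $1$. The value is $1$ at winning vertices and $0$ elsewhere.

Since both players have optimal policies, a state $s$ is almost-sure winning exactly when $v_s=1$, and positively winning exactly when $v_s>0$. ∎

## Appendix D: Proofs of Section 4.2

### D.1 Proof of Lemma 10

A *stopping rule* gives each state $s$ a probability $\alpha_s\in[0,1]$ and a payoff in $[0,1]$. Each visit to $s$ ends the play with probability $\alpha_s$, with that payoff. A play that never ends pays its parity indicator. The rule has *level* $j$ if $\alpha_s>0$ exactly when $C(s)\ge j$. It *has value* $V\in[0,1]^{\mathcal S}$ if, from every state $s$, each player can guarantee $V_s$ up to any $\varepsilon>0$.

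A rule of level $0$ has a value by Shapley's argument. Its Bellman operator is a contraction. Always playing optimally in the one-step game at the fixed point makes the fixed-point values along the play a submartingale for the agent, or a supermartingale for the environment. The play ends almost surely, so the fixed point is the value.

**Claim.** *Suppose that all rules of level $j$ have a value, and let $\mathcal R_0$ be a rule of level $j+1$. For $\gamma\in(0,1)$, let $\mathcal R_\gamma$ be obtained from it by giving the states of color $j$ stopping probability $\gamma$ and payoff $b$, where $b=1$ for even $j$ and $b=0$ for odd $j$. Then $\mathcal R_0$ has a value, which is the limit of the values of $\mathcal R_\gamma$ as $\gamma\to0$.*

The stopped RMDP has level $0$ and value $u^\lambda$, and level $d+1$ is the parity objective. So the lemma follows by applying the claim for $j=0,\dots,d$.

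*Proof of the claim.* Let $S_j=C^{-1}(j)$. We may assume that it is nonempty. For $y\in[0,1]^{S_j}$, modify $\mathcal R_0$ so that each $t\in S_j$ stops surely and pays $y_t$. This rule has level $j$, so it has a value $V(y)$. Put $\Phi(y)_s=H_s(V(y))$ for $s\in S_j$. Both $V$ and $\Phi$ are monotone and nonexpansive.

Divide a play into phases. Phase $0$ lasts until the first visit to $S_j$. For $i\ge1$, phase $i$ starts after the play survives its $i$-th visit to $S_j$ and lasts until the next visit. The play may also end during a phase, or stay in it forever. Suppose that the closing visit of a phase is paid according to $y$. Since parity is prefix-independent, phase $0$ then has value $V(y)$, and a later phase starting at $s$ has value $\Phi(y)_s$.

Let $\gamma\in[0,1)$, and suppose that
$$y=\gamma b+(1-\gamma)\Phi(y). \tag{6}$$
Let $X$ be the payoff under $\mathcal R_\gamma$. Let $X_i=y_t$ if the play makes an $i$-th visit to $S_j$ and that visit is at $t$. Let $X_i=X$ if there is no such visit.

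Let the agent play $\varepsilon2^{-i-1}$-optimally for $y$ in phase $i$. Against any environment policy, and from any initial state $s$, we get $\mathbb E X_1\ge V(y)_s-\varepsilon/2$. Conditioning on the history up to the $i$-th visit and using (6) gives $\mathbb E X_{i+1}\ge\mathbb E X_i-\varepsilon2^{-i-1}$. Hence
$$\mathbb E X_i\ge V(y)_s-\varepsilon\qquad\text{for all }i. \tag{7}$$
Symmetrically, the environment can ensure $\mathbb E X_i\le V(y)_s+\varepsilon$ for all $i$.

For $\gamma>0$, the right side of (6) is a contraction, so (6) has a unique solution $y^\gamma$. Almost surely there are finitely many visits to $S_j$, so $X_i\to X$. By bounded convergence, $\mathcal R_\gamma$ has value $V(y^\gamma)$.

Now let $j$ be even. The iterates $\Phi^i(\mathbf 1)$ decrease to the greatest fixed point $y^*$ of $\Phi$. Since $y^*\le\gamma+(1-\gamma)\Phi(y^*)$, monotone iteration gives $y^\gamma\ge y^*$. Every limit point of $y^\gamma$ as $\gamma\to0$ is a fixed point of $\Phi$. Therefore $y^\gamma\to y^*$, and $V(y^\gamma)\to V(y^*)$. It remains to show that $\mathcal R_0$ has value $V(y^*)$.

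The agent uses (7) with $\gamma=0$ and $y=y^*$. If there are finitely many visits to $S_j$, then $X_i=X$ for large $i$. If there are infinitely many, the play never ends. Almost surely it then visits colors above $j$ only finitely often, since these have positive stopping probabilities. Its largest recurring color is $j$, so $X=1$. In both cases $X\ge\limsup_iX_i$. The reverse Fatou lemma gives $\mathbb EX\ge V(y^*)_s-\varepsilon$.

The environment fixes $\ell$. In phases $i=0,\dots,\ell$, it plays $\varepsilon/(\ell+1)$-optimally for the payoffs $\Phi^{\ell-i}(\mathbf 1)$. Since $X\le1$, this ensures $\mathbb EX\le V(\Phi^\ell(\mathbf 1))_s+\varepsilon$. As $\ell\to\infty$, this bound tends to $V(y^*)_s+\varepsilon$.

For odd $j$, exchange the players and use the least fixed point $\lim_i\Phi^i(\mathbf 0)$. ∎

### D.2 Proof of Lemma 11

We use the following consequence of quantifier elimination [24, Theorem 14.16]. There is an absolute constant $c_0$ with this property. Every existential formula over the reals of length $\ell\ge2$, with integer polynomials of degree at most three, is equivalent to a quantifier-free formula in which each polynomial has degree at most $\Gamma$ and integer coefficients whose absolute values sum to at most $2^\Gamma$, where $\Gamma=2^{\ell^{c_0}}$. We need only this bound and never perform the elimination.

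Fix a state $s$ and a threshold $\alpha\in\{0,2^{-k},2\cdot2^{-k},\dots,1\}$. Every $z$ with $T^\lambda(z)\le z$ satisfies $u^\lambda\le z$. So $u^\lambda_s\le\alpha$ holds if and only if there are $z$ and matrices $P^t\in\mathcal P(t)$ with
$$z_s\le\alpha,\qquad\lambda_tr_t+(1-\lambda_t)\,P^t_a\cdot z\le z_t\quad\text{for all }t,a .$$
This is an existential formula with free variables $\lambda$, degree at most three, and length polynomial in $|\mathcal M|$ and $k$. Let $\Gamma$ be a common bound for all $s$ and $\alpha$. It has polynomial binary length.

Consider the region
$$\Omega=\{\lambda:\ 0<\lambda_d\le2^{-\Gamma-1},\ \ 0<\lambda_j\le\lambda_{j+1}^{\Gamma+1}\text{ for }j<d\}.$$
Take a nonzero polynomial of the quantifier-free formula. Let $e=(e_0,\dots,e_d)$ be the lexicographically least exponent vector among its monomials. Let $e'$ be another one, first differing from $e$ at index $j$.

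On $\Omega$, the ratio $\lambda^{e'}/\lambda^e$ is at most $\lambda_d$ if $j=d$. If $j<d$, it is at most $\lambda_j\lambda_{j+1}^{-\Gamma}\le\lambda_{j+1}$. In both cases it is at most $2^{-\Gamma-1}$. So the monomial $\lambda^e$ determines the sign of the polynomial throughout $\Omega$.

The truth value of $u^\lambda_s\le\alpha$ is therefore constant on $\Omega$, for each threshold $\alpha$. It follows that the numbers $u^\lambda_s$, for $\lambda\in\Omega$, lie in one closed interval of length $2^{-k}$. The iterated limit of Lemma 10 can be taken inside $\Omega$, so $v_s$ lies in the same interval. Finally, $M_j=(\Gamma+1)^{d+1-j}$ has polynomial length and defines a point of $\Omega$. ∎

### D.3 Proof of Lemma 12

We repeat the construction of [8, Section 4], because our stopping probabilities depend on the state and our errors are attached to successor states. Write $u=u^\lambda$.

Let $0=x_0<\dots<x_\ell=1$ be the distinct elements of $\{0,1\}\cup\{u_s:s\in\mathcal S\}$. Thus $\ell\le n+1$. Put $\Delta_i=x_{i+1}-x_i$ and $a_i=1+8i\eta$, so that $1\le a_i\le1+\delta\le2$.

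Let $\rho_i$ be $(a_i+5\eta)\Delta_i$ truncated to its leading $\log(1/\eta)+1$ binary digits. Truncation loses at most $2\eta\Delta_i$. Multiplication by any $c\in[1-\eta,1+\eta]$ changes $\rho_i$ by at most $2\eta\Delta_i$. Hence
$$a_i\Delta_i\le c\rho_i\le a_{i+1}\Delta_i. \tag{8}$$
Round $\rho_i$ down to a multiple $\rho_i'$ of $g$, and define
$$Y(x_i)=-2\delta+\sum_{i'<i}\rho'_{i'},\qquad z^-_s=Y(u_s).$$

By (8) with $c=1$, and since $(n+1)g\le\delta$, we have $x_i-3\delta\le Y(x_i)\le x_i-\delta$. So $z^-$ is within $3\delta$ of $u$. Each $z^-_s/g$ is a sum of at most $K-1$ signed powers of two with exponents in $[0,J]$.

Now sum (8) over the gaps between $x_i$ and $x_{i'}$. Use the lower bound for gaps above $x_i$ and the upper bound for gaps below $x_i$. Since the slopes increase, this gives
$$c\big(Y(x_{i'})-Y(x_i)\big)\ge a_i(x_{i'}-x_i)-2(n+1)g. \tag{9}$$

Let $u_s=x_i$. We can write
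$$w^s(z^-)_t=\lambda_s\big(r_s-Y(r_s)\big)+\lambda_s\big(Y(r_s)-Y(u_s)\big)+(1-\lambda_s)\big(Y(u_t)-Y(u_s)\big).$$
Multiply by $c$. Apply $r_s-Y(r_s)\ge\delta$ to the first term and (9) to the other two. We obtain
$$c\,w^s(z^-)_t\ge a_i\,w^s(u)_t+\tfrac12\lambda_0\delta-2(n+1)g\ge a_i\,w^s(u)_t+g. \tag{10}$$
Since $H_s(w^s(u))=0$, the case $c=1$ gives $H_s(w^s(z^-))\ge g$.

The derivation of (10) used only $u\in[0,1]^{\mathcal S}$ and $r\in\{0,1\}^{\mathcal S}$. Apply it to $1-u$ and $1-r$, and let $z^+$ be $1$ minus the resulting vector. This adds one power of two to each entry and negates all residuals. So, for each $s$, there is $a>0$ with
$$c\,w^s(z^+)_t\le a\,w^s(u)_t-g\qquad\text{for all }t\text{ and all }c\in[1-\eta,1+\eta].$$
For each $t$, choose $c=1\pm\eta$ according to the sign of $w^s(z^+)_t$. Then $w^s(z^+)+\eta|w^s(z^+)|\le a\,w^s(u)-g$. Applying $H_s$ completes the proof. ∎

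### D.4 Proof of Theorem 13

*Values.* We store all answers and reuse them when the same integer vector is queried again. This makes $L$ a function of the vector and not of its representation. On unqueried vectors, define $L$ by running $\mathsf{Sign}$ on any representation.

Let $z=gp$, and suppose that $\ell=z^-_s-z_s=\max_t(z^-_t-z_t)\ge0$. Then
$$w^s(z)\ge w^s(z^-)-(1-\lambda_s)\ell+\ell\ge w^s(z^-).$$
Lemma 12 gives $H_s(w^s(z)/g)\ge1$, and Theorem 6 gives $L_s(p)=1$. So $z^-/g$ is a lower target.

Similarly, $z_s-z^+_s=\max_t(z_t-z^+_t)\ge0$ implies $w^s(z)\le w^s(z^+)$. The function $x\mapsto x+\eta|x|$ is increasing, so Lemma 12 and Theorem 6 give $L_s(p)=-1$. Hence $z^+/g$ is an upper target.

By Fact 3, the output satisfies $z^-\le gp\le z^+$, so $\|gp-u^\lambda\|\le3\delta$. Lemma 11 and the final rounding each add at most $\delta$. The total error is at most $5\delta<2^{-k}$.

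The numbers $K$, $\log J$ and $\log(1/\eta)$ are polynomial in $|\mathcal M|$ and $k$. Each vector $w^s(gp)/g$ has a sparse representation of polynomial length. The final rounding uses $O(k+1)$ sparse comparisons per state. Fact 3 and Theorem 6 give the time bound.

*Policies.* Let $\mathcal M$ be $(s,a)$-rectangular. For a positional $\sigma$, let $v^\sigma$ and $u^{\lambda,\sigma}$ be the parity values and the stopped values of the RMDP obtained by fixing $\sigma$. Here
$$H_s(z)=\max_a\min_{p\in\mathcal P(s,a)}p\cdot z .$$
Therefore $u^{\lambda,\sigma}\le u^\lambda$, with equality for a policy that is greedy for $u^\lambda$. This gives
$$\sum_su^\lambda_s=\max_\sigma\sum_su^{\lambda,\sigma}_s .$$
The maximum is over a finite set, so it commutes with the limits in Lemma 10. Hence $\sum_sv_s=\max_\sigma\sum_sv^\sigma_s$. Since $v^\sigma\le v$, a maximizing policy is optimal from every state.

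To compute a policy, fix the actions one state at a time. At the current state, try each action, and approximate the values of the restricted RMDP within $\varepsilon=2^{-k}/(2n^2)$. Keep the action with the largest estimated sum of values.

The current RMDP has an optimal positional policy, so some action preserves the sum. The selected action therefore loses at most $2n\varepsilon$. After $n$ steps we have a positional $\sigma$ with $\sum_s(v_s-v^\sigma_s)\le2^{-k}$. Every term is nonnegative, so $v^\sigma\ge v-2^{-k}$. ∎
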